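# Entropy Contraction and Mixing Times of Discrete Particle Markov Chain Monte Carlo Methods for Switching State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Andrieu and Doucet (2010) built a particle Gibbs sampler for switching state-space models on the discrete particle filter and proved that it converges, without a rate. We show that its path update contracts relative entropy by an explicit factor, for every model, every number $N$ of particles and every unbiased pruning rule. For bounded data and a stable Kalman filter, this factor is bounded away from one uniformly in the record length $T$, so the path update mixes in $O(\log T)$ iterations. For the original algorithm this order can be necessary even with $2^{T/2}$ particles. A moment-preserving pruning rule keeps the sampler exact and lowers the factor to $O(\exp(-cN^{1/d}))$, where $d$ is the dimension of the continuous state. With this rule, $O(\log^d T)$ particles make the particle Gibbs and particle marginal Metropolis–Hastings samplers almost as efficient per iteration as their ideal counterparts, even for data with Gaussian tails.

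## 1 Introduction

In a switching state-space model (SSSM), a finite-valued latent process selects the coefficients of a linear Gaussian system. The Kalman filter integrates out the continuous state. What remains is a posterior on exponentially many regime paths, and it is generally not Markov of any order.

Particle Markov chain Monte Carlo methods (Andrieu et al., 2010) update a whole path at once. Whiteley et al. (2010), hereafter WAD, based such methods on the discrete particle filter (DPF) of Fearnhead and Clifford (2003). Their Theorems 1 and 2 state that the resulting particle marginal Metropolis–Hastings (PMMH) and particle Gibbs (PG) samplers converge for every $N\ge2$ when the corresponding ideal samplers are irreducible and aperiodic.

Rates have since been obtained for standard particle filters. Chopin and Singh (2015), Lindsten et al. (2015) and Andrieu et al. (2018) proved uniform ergodicity of PG, with bounds that need $N$ to grow at least linearly in $T$. With backward sampling and a sufficiently large fixed $N$, Lee et al. (2020) obtained a mixing time of $O(T)$. Karjalainen et al. (2023) improved this to $O(\log T)$, with a rate per iteration of order $N^{-1/2}\log^2N$. The last two results concern strongly mixing Markov models and multinomial resampling. That algorithm cannot in general have a rate better than order $1/N$, because it retains reference states with that probability (Karjalainen et al., 2023, Proposition 3).

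These results do not cover the sampler of WAD, whose target is not Markov and whose survivors at each time are all determined by one uniform variable. Finke et al. (2026) establish invariance for a wide class of resampling schemes, including that of Fearnhead and Clifford, but do not study rates. For $N=1$ the sampler is a systematic scan Gibbs sampler. Blanca and Rafid (2026) prove entropy contraction for such samplers under approximate tensorization, with constants that depend on the degree of the interaction graph. In an SSSM that graph is generally complete.

This article makes three contributions.

* We prove an explicit entropy contraction inequality for every model, every $N\ge1$ and every unbiased pruning rule, however dependent its selections. For stable models and bounded data it gives $O(\log T)$ mixing of the unmodified path update of WAD.
* We show that their ordering of the particles can cancel all benefit from increasing $N$, and that reversing the order gives a rate that decays polynomially in $N$.
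* We give an exact sampler whose rate, uniformly in $T$, decays faster than every power of $N$.

Section 2 fixes the model and Section 3 describes the algorithms. The results are stated in Section 4 and applied in Section 5. Section 6 discusses their limits. Proofs are in the appendices.

## 2 Switching state-space models

### 2.1 Model

Write $x_{i:j}=(x_i,\dots,x_j)$. Let $\{X_n\}$ be a Markov chain on a finite set $\mathcal X$, $|\mathcal X|\ge2$, with positive initial probabilities $\nu_\theta$ and positive transition probabilities $f_\theta$. Let $Z_0\sim\mathcal N(m_0,\Sigma_0)$ in $\mathbb R^d$, and
$$
\begin{aligned}
Z_n&=A_\theta(X_n)Z_{n-1}+B_\theta(X_n)V_n+F_\theta(X_n)u_n,\\
Y_n&=C_\theta(X_n)Z_n+D_\theta(X_n)W_n+G_\theta(X_n)u_n .
\end{aligned}
$$
Here $V_n,W_n$ are independent standard normal vectors and $u_n$ is a known input. We abbreviate $A_n=A_\theta(x_n)$, and likewise for the other matrices.

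Along a regime path, the Kalman filter gives the mean $m_n$ and covariance $\Sigma_n$ of $Z_n$ given $y_{1:n}$, the gain $K_n$, and the closed-loop matrix $\Lambda_n=(I-K_nC_n)A_n$; see Appendix A. The innovation covariances are assumed non-singular.

### 2.2 Inference aims

Fix $T\ge2$ and data $y_{1:T}$. The target is the posterior $p(\theta,x_{1:T}\mid y_{1:T})$. We write $\bar\pi$ for its path marginal and $\pi_\theta$ for $p_\theta(x_{1:T}\mid y_{1:T})$. Suppressing $\theta$, set $\gamma_0=1$ and
$$
\gamma_n(x_{1:n})=p_\theta(x_{1:n},y_{1:n})>0,\qquad h_n(x_{1:T})=\frac{\gamma_T(x_{1:T})}{\gamma_n(x_{1:n})}.
$$
The size of the data is measured by $\bar y=1+\max_{n\le T}(|y_n|+|u_n|)$. Relative entropy is denoted by $\mathrm{KL}$, and $\operatorname{osc}\phi=\max\phi-\min\phi$.

## 3 Inference techniques for switching state-space models

### 3.1 The discrete particle filter

We describe a particle system at time $n$ by a non-zero vector of non-negative weights indexed by $\mathcal X^n$. A *pruning rule* assigns to each such vector $w$ a finitely supported distribution $\psi_n(\cdot\mid w)$ with mean $w$. Its outcomes are non-zero, non-negative vectors with at most $N$ positive entries. The rule may depend on the data and, measurably, on $\theta$.

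**DPF algorithm.** Set $R_0=1$. For $n=1,\dots,T$:

* Set $w_n(x_{1:n})=R_{n-1}(x_{1:n-1})\,\gamma_n(x_{1:n})/\gamma_{n-1}(x_{1:n-1})$.
* If $n<T$, draw $R_n\sim\psi_n(\cdot\mid w_n)$.

Since $\mathbb E w_n=\gamma_n$, the estimate $\widehat p_\theta(y_{1:T})=\sum_xw_T(x)$ is unbiased.

### 3.2 Discrete particle Markov chain Monte Carlo

The PMMH sampler is the Metropolis–Hastings algorithm for $\theta$ with $\widehat p_\theta(y_{1:T})$ in place of the likelihood. The estimate at the current value is kept until a proposal is accepted.

The PG sampler uses the following kernel $P_\theta(x^*,\cdot)$ on $\mathcal X^T$.

**Conditional DPF with backward sampling.**

* Run the DPF, but choose $R_n=v$ with probability $\psi_n(v\mid w_n)\,v(x^*_{1:n})/w_n(x^*_{1:n})$.
* For $n=T,\dots,1$, choose $X'_n=x_n$ with probability proportional to $\sum_{x_{1:n-1}}w_n(x_{1:n})\,h_n(x_{1:n},X'_{n+1:T})$.
* Return $X'_{1:T}$.

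At iteration $i$, PG draws $\theta(i)\sim p(\cdot\mid y_{1:T},X(i-1))$ and then $X(i)\sim P_{\theta(i)}(X(i-1),\cdot)$. The *ideal Gibbs sampler* draws from $\pi_{\theta(i)}$ in the second step.

### 3.3 Pruning rules

All three rules below leave $w$ unchanged if it has at most $N$ positive entries.

**Lexicographic rule.** Normalize $w$ to $W$ and solve $\sum_x\min\{1,\tau W(x)\}=N$ for $\tau$. Paths with $W(x)>1/\tau$ keep their weights. Place the others end to end in lexicographic order, as intervals of lengths $\tau W(x)$. Retain those whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $(0,1)$, and give each the weight $\tau^{-1}\sum w$.

For this rule, the conditional DPF conditions on survival of $x^*_{1:n}$. Section 3.2 then gives exactly the samplers of WAD.

**Reversed rule.** Proceed in the same way, but order paths by $x_n$, then by $x_{n-1}$, and so on. This costs nothing extra, since listing the offspring regime by regime maintains the order.

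**Moment-preserving rule.** For $N\ge|\mathcal X|$, let $r$ be the largest integer with $|\mathcal X|\binom{r+d}{d}\le N$. Attach to each path the vector of Gaussian moments
$$
\phi(x_{1:n})=\Big(\mathbb I[x_n=a]\;\mathbb E_\theta[Z_n^\alpha\mid x_{1:n},y_{1:n}]\Big)_{a\in\mathcal X,\ \alpha\in\mathbb N_0^d,\ |\alpha|\le r},
$$
which has at most $N$ coordinates. While $w$ has more than $N$ positive entries:

* Choose, by a fixed procedure, a vector $v\ne0$ supported on those entries with $\sum_xv(x)\phi(x)=0$.
* Let $t_+,t_->0$ be the largest numbers with $w+t_+v\ge0$ and $w-t_-v\ge0$. They are finite because $\sum_x v(x)=0$.
* Replace $w$ by $w+t_+v$ with probability $t_-/(t_++t_-)$, and by $w-t_-v$ otherwise.

Each move has mean zero, preserves $\sum_x w(x)\phi(x)$ and removes at least one path. This is therefore a pruning rule, with cost polynomial in $N$. For its conditional version, multiply the probability of each move by the ratio of the new to the old weight of $x^*_{1:n}$; these ratios telescope.

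The random walk is that of the cube method of Deville and Tillé (2004), applied to the recombination problem of Litterer and Lyons (2012). Ghosal and van der Vaart (2001) used moment matching to approximate Gaussian mixtures with few components.

## 4 Convergence of the algorithms

### 4.1 Entropy contraction

The projective diameter of a positive matrix $p$ is
$$
\Delta(p)=\max_{a,a',b,b'}\log\frac{p(a,b)\,p(a',b')}{p(a,b')\,p(a',b)}.
$$
For $1\le l<T$, let $\Delta_l$ be the largest projective diameter, over $k$ and $x_{k+l+1:T}$, of the joint law of $X_{1:k}$ and $X_{k+l}$ given $X_{k+l+1:T}=x_{k+l+1:T}$ under $\pi_\theta$. It measures posterior dependence at lag $l$ and does not involve the algorithm.

The pruning rule enters through its one-step error
$$
\delta=\max\left|\log\frac{\sum_{x_{1:k}}R_k(x_{1:k})\,h_k(x_{1:T})}{\sum_{x_{1:k}}w_k(x_{1:k})\,h_k(x_{1:T})}\right|.\tag{1}
$$
The maximum is over $1\le k<T$, all $x_{k+1:T}$, and all pairs $(w_k,R_k)$ that the DPF can produce.

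Finally, let $\eta\in[0,1]$ be the contraction coefficient of the parameter step. This is the least constant such that
$$
\mathrm{KL}\Big(\sum_x\mu(x)\,p(d\theta\mid y_{1:T},x)\,\Big\|\,p(d\theta\mid y_{1:T})\Big)\le\eta\,\mathrm{KL}(\mu\|\bar\pi)
$$
for all laws $\mu$ on $\mathcal X^T$. It is a property of the ideal Gibbs sampler, and $\eta=0$ when $\theta$ is known.

**Theorem 1.** *For any $N\ge1$ and any pruning rule, put*
$$
\kappa_\theta=\tanh^2\Big(\frac14\sum_{l=1}^{T-1}\min\{\Delta_l,4\delta\}\Big),\qquad\kappa=\sup_\theta\kappa_\theta .
$$

1. *For every $\theta$ and every law $\mu$ on $\mathcal X^T$,*
$$\mathrm{KL}(\mu P_\theta\|\pi_\theta)\le\kappa_\theta\,\mathrm{KL}(\mu\|\pi_\theta).$$
2. *If $X(0)\sim\mu$, the law $\mathcal L_i$ of $(\theta(i),X(i))$ under the PG sampler satisfies, for $i\ge1$,*
$$\mathrm{KL}\big(\mathcal L_i\,\|\,p(\cdot,\cdot\mid y_{1:T})\big)\le\{1-(1-\kappa)(1-\eta)\}^i\,\mathrm{KL}(\mu\|\bar\pi).$$

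*Both statements also hold with the $\chi^2$ divergence in place of $\mathrm{KL}$ throughout. In that case $1-\eta$ is the spectral gap of the path chain of the ideal Gibbs sampler.*

The proof uses only positivity of the $\gamma_n$, so it also covers non-Markov regime processes. Section 5.3 gives an example in which the constant $\kappa_\theta$ is best possible.

**Remark 1.** Every entry of $P_\theta$ is positive. Hence $\{X(i)\}$ is a finite chain with positive transition probabilities, and PG is uniformly ergodic even when $\kappa=1$. The ergodicity assumption in Theorem 2 of WAD is therefore not needed.

### 4.2 Rates uniform in the length of the record

The next result uses two assumptions, with constants $M_0<\infty$ and $\rho\in(0,1)$ that do not depend on $\theta$ or $T$.

**(A1)** The system matrices, $m_0$ and $\Sigma_0$ have norms at most $M_0$, and $CBB^\top C^\top+DD^\top\succeq I/M_0$ in every regime. Along every regime sequence, the Kalman filter started from covariance $\Sigma_0$, or from covariance $0$, satisfies
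$$\|\Sigma_n\|\le M_0,\qquad\|\Lambda_n\cdots\Lambda_{k+1}\|\le M_0\rho^{n-k}\quad(0\le k<n).$$

**(A2)** The probabilities $\nu_\theta$ and $f_\theta$ are at least $1/M_0$, and $\bar y\le M_0$.

From now on, $M$ and $c$ denote positive constants that may change from line to line. They depend only on $M_0$, $\rho$, $|\mathcal X|$ and the dimensions of the model.

**Theorem 2.** *Assume (A1) and (A2). From every initial path, the PG sampler satisfies*
$$
\big\|\mathcal L_i-p(\cdot,\cdot\mid y_{1:T})\big\|_{TV}\le\sqrt{MT}\,\{1-(1-\kappa)(1-\eta)\}^{i/2},
$$
*where, uniformly in $T$:*

1. *$\kappa\le1-c$ for every $N\ge1$ and every pruning rule, including that of WAD;*
2. *$\kappa\le MN^{-c}$ for the reversed rule;*
3. *$\kappa\le M\exp(-cN^{1/d})$ for the moment-preserving rule.*

Thus $O\big((1-\eta)^{-1}\log(T/\varepsilon)\big)$ iterations give accuracy $\varepsilon$, whatever the number of particles. For known $\theta$ and large $N$, the moment-preserving rule needs only $O(1+N^{-1/d}\log(T/\varepsilon))$ iterations.

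### 4.3 Unbounded data

Gaussian observations are not uniformly bounded. For the moment-preserving rule we can dispense with (A2).

**Theorem 3.** *Assume (A1) and use the moment-preserving rule. Then, for arbitrary data, $\delta\le\exp(M\bar y^2-cN^{1/d})$. If $0<\varepsilon\le1$ and $N\ge M\{\bar y^2+\log(T/\varepsilon)\}^d$, the following hold.*

1. *For all $\theta$, $x^*$ and $x$,*
$$e^{-\varepsilon}\le P_\theta(x^*,x)/\pi_\theta(x)\le e^{\varepsilon}.$$
2. *Every outcome of the DPF satisfies $e^{-\varepsilon}\le\widehat p_\theta(y_{1:T})/p_\theta(y_{1:T})\le e^\varepsilon$.*
3. *Suppose that the Metropolis–Hastings sampler with the exact likelihood has a positive spectral gap. For every $g(\theta)$ with finite posterior variance, the asymptotic variances satisfy*
$$\sigma^2_{\rm PMMH}(g)\le e^\varepsilon\sigma^2_{\rm MH}(g)+(e^\varepsilon-1)\operatorname{var}(g\mid y_{1:T}).$$

The parameter $\varepsilon$ concerns efficiency only. Both samplers target the posterior exactly.

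## 5 Applications

Assumption (A1) is verified for the first two examples in Appendix A.

### 5.1 Example 1: Stable regimes

Suppose that $m_0$, $\Sigma_0$ and the system matrices are bounded, that $\|A_\theta(x)\|\le a<1$, and that $D_\theta(x)D_\theta(x)^\top$ is uniformly positive definite. The state noise may be singular. Then (A1) holds.

If the data come from such a model with bounded inputs, Gaussian tail bounds give $\bar y^2=O(\log T)$ almost surely. Theorem 3 then applies with $\varepsilon=1/T$ and $N=O(\log^dT)$. An iteration of either sampler costs $T(\log T)^{O(1)}$ arithmetic operations.

### 5.2 Example 2: Exchange rate model

The third example of WAD is a random walk observed in autoregressive noise with switching variance. It has $D=F=G=0$ and
$$
A=\begin{pmatrix}1&0&0\\0&a_1&a_2\\0&1&0\end{pmatrix},\qquad B(x)=\operatorname{diag}(\sigma,\sigma_x,0),\qquad C=(1\ \ 1\ \ 0).
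$$
Assumption (A1) holds if the standard deviations lie in a compact subset of $(0,\infty)$ and $(a_1,a_2)$ lies in a compact subset of the stationarity region.

Only the increments of the data matter here. Put $y_0=0$ and subtract $(y_n,0,0)^\top$ from $Z_n$. This gives a model with the same $A,B,C$, zero observations and inputs $y_{n-1}-y_n$. It has the same $\gamma_n$, and translation does not affect the matching of moments up to degree $r$. We may therefore take $\bar y=1+\max_n|y_n-y_{n-1}|$.

### 5.3 Example 3: Limits of the lexicographic rule

Let the $X_n$ be independent and uniform on $\{-1,1\}$, and let $Z_0=0$. Take
$$
A=\begin{pmatrix}0&0\\1/2&0\end{pmatrix},\quad B=0,\quad F(x)=\begin{pmatrix}x\\0\end{pmatrix},\quad C=(1\ \ {-2}),\quad D=1,\quad G=0.
$$
Then $Y_n=X_nu_n-X_{n-1}u_{n-1}+W_n$, with $u_0=0$. This is a case of Example 1. Let every observation be zero.

**Proposition 1.** *Let $T=2L$ and $u_n=\mathbb I[n>L]$, so that (A1) and (A2) hold. For every $N=2^j$ with $0\le j\le L$, the kernel $P$ under the lexicographic rule equals one sweep of the one-at-a-time Gibbs sampler. Moreover, for absolute constants $c$ and $M$,*
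$$\|P^i(\mathbf 1,\cdot)-\pi\|_{TV}\ge1-MT^{-1/2}\qquad\text{whenever }i\le c\log T .$$

The order $\log T$ is therefore optimal for the algorithm of WAD. Also, no bound on its contraction factor that is uniform in $T$ can tend to zero with $N$. The sensitivity of systematic resampling to ordering was noted by Douc et al. (2005), and the benefit of suitable orderings by Gerber et al. (2019).

The same model shows that Theorem 1 is sharp. Take $T=2$, $N=1$ and $u_1=u_2=\sqrt b$. Then $\pi\propto e^{bx_1x_2}$ and $\Delta_1=4b$. If $\mu=(1+\varepsilon x_1)\pi$, then $\mu P=(1+\varepsilon x_2\tanh b)\pi$. The ratio of relative entropies tends to $\tanh^2(\Delta_1/4)$ as $\varepsilon\to0$.

## 6 Discussion and extensions

Theorem 1 separates posterior dependence, measured by the $\Delta_l$, from the error of a single pruning step. Summable dependence gives uniform contraction however poor the particle approximation is. A small one-step error improves the rate, with no need to control how errors accumulate in the filter.

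The results have limits. The two change-point examples of WAD violate (A1), so only Theorem 1 applies to them. The constants in Theorem 2 are conservative and deteriorate quickly with $\bar y$. The coefficient $\eta$ may depend on $T$, and we have not bounded it. Moment-preserving pruning is attractive only for small $d$, and we have not shown that the exponent $1/d$ is optimal for these samplers.

## Appendix A. Kalman filter

Along a regime path the recursions are
$$
\begin{aligned}
\Pi_n&=A_n\Sigma_{n-1}A_n^\top+B_nB_n^\top,& S_n&=C_n\Pi_nC_n^\top+D_nD_n^\top,\\
K_n&=\Pi_nC_n^\top S_n^{-1},& e_n&=y_n-G_nu_n-C_n(A_nm_{n-1}+F_nu_n),\\
\Sigma_n&=(I-K_nC_n)\Pi_n,& m_n&=A_nm_{n-1}+F_nu_n+K_ne_n .
\end{aligned}
$$
The predictive density of $y_n$ is $g_n=\mathcal N(e_n;0,S_n)$. The arguments in this appendix are of a standard kind; compare Anderson and Moore (1981).

**Lemma 1.** *Under (A1):*

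1. *$|m_n|+|e_n|\le M\bar y$.*
2. *As a function of $z$, $p_\theta(y_{k+1:T}\mid Z_k=z,x_{k+1:T})\propto\exp(\beta^\top z-\frac12z^\top\Xi z)$, with $|\beta|\le M\bar y$ and $0\preceq\Xi\preceq MI$.*
3. *If paths $x$ and $\tilde x$ agree at times $k+1,\dots,n$, where $k\le n$, then $|\log g_n-\log\tilde g_n|\le M\bar y^2\rho^{n-k}$.*

**Proof.** By (A1), $S_n$, $S_n^{-1}$ and $K_n$ are bounded. Hence $|m_n-\Lambda_nm_{n-1}|\le M\bar y$, which gives part 1.

For part 2, start the filter at time $k$ from mean $z$ and covariance $0$. Its innovations are $e_n^0-C_nA_n\Lambda_{n-1}\cdots\Lambda_{k+1}z$, with $|e_n^0|\le M\bar y$ as in part 1. Substitute these in $\prod_{n>k}g_n$ and sum the geometric series.

For part 3, the case $k=n$ follows from part 1. For $k<j\le n$,
$$
\Sigma_j-\tilde\Sigma_j=\Lambda_j(\Sigma_{j-1}-\tilde\Sigma_{j-1})\tilde\Lambda_j^\top,\qquad m_j-\tilde m_j=\Lambda_j(m_{j-1}-\tilde m_{j-1})+(K_j-\tilde K_j)\tilde e_j .
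$$
The first identity follows by expanding its right side and using $\Sigma_jC_j^\top=K_jD_jD_j^\top$ for both filters. It shows that the differences in $\Sigma_j$, $S_j$ and $K_j$ have norms at most $M\rho^{2(j-k)}$. The second identity then bounds the differences in $m_j$ and $e_j$ by $M\bar y\rho^{j-k}$. The claim follows from the formula for $g_n$. ∎

**Verification of (A1) in Examples 1 and 2.** The lower bound on $CBB^\top C^\top+DD^\top$ is immediate. In Example 1, $\Sigma_n$ is dominated by the covariance of $Z_n$ given the regimes, which is bounded. In Example 2, given $Y_n$, the vector $Z_n$ is an affine function of its last two coordinates, whose covariance is bounded. So $\Sigma_n$ is bounded in both cases.

Fix a vector $v_n$. For $k=n,\dots,1$ put $\hat v_k=(I-K_kC_k)^\top v_k$ and $v_{k-1}=A_k^\top\hat v_k=\Lambda_k^\top v_k$. The Joseph form of the covariance recursion gives
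$$
v_k^\top\Sigma_kv_k=v_{k-1}^\top\Sigma_{k-1}v_{k-1}+|B_k^\top\hat v_k|^2+|D_k^\top K_k^\top v_k|^2 .
$$
For every $j\le n$ we therefore have
$$
\sum_{k=1}^j\big(|B_k^\top\hat v_k|^2+|D_k^\top K_k^\top v_k|^2\big)\le M|v_j|^2.\tag{2}
$$
We claim that $E_j=\sum_{k=0}^j|v_k|^2\le M|v_j|^2$.

In Example 1, $|v_{k-1}|\le a|v_k|+M|K_k^\top v_k|$. Minkowski's inequality and (2) give $E_j^{1/2}\le aE_j^{1/2}+M|v_j|$, which proves the claim.

In Example 2, (2) controls the first two coordinates of the $\hat v_k$. The third coordinate of $\hat v_k$ equals that of $v_k$, which for $k<j$ is $a_2$ times the second coordinate of $\hat v_{k+1}$. Thus $\sum_{k=1}^j|\hat v_k|^2\le M|v_j|^2$, and the claim follows again.

The claim implies $E_{j-1}\le(1-1/M)E_j$. Hence $|v_k|^2\le M(1-1/M)^{n-k}|v_n|^2$, which is the required bound on $\Lambda_n\cdots\Lambda_{k+1}$. ∎

## Appendix B. Backward sampling

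Fix $\theta$ and write $\pi=\pi_\theta$. Let $\mathbb P$ be the joint law of $X\sim\pi$ and the output $R_{1:T-1}$ of the conditional DPF with reference $X$. This is the extended target of WAD, written for a general pruning rule. For $0\le k<n\le T$ put
$$
J_k(x_{n:T})=\sum_{x_{1:n-1}}R_k(x_{1:k})\,h_k(x_{1:T})>0 .
$$
Since $w_kh_k=R_{k-1}h_{k-1}$, definition (1) and summation over $x_{k+1:n-1}$ give
$$
e^{-\delta}\le J_k(x_{n:T})/J_{k-1}(x_{n:T})\le e^\delta\qquad(1\le k<n\le T).\tag{3}
$$

**Lemma 2.**

1. *Backward sampling draws $X_n'$ from $\mathbb P(X_n\in\cdot\mid R_{1:n-1},X_{n+1:T}=X'_{n+1:T})$.*
2. *For $1\le k<n\le T$, the $\mathbb P$-law of $(R_k,X_n)$ given $(R_{1:k-1},X_{n+1:T})$ is positive on $\operatorname{supp}\psi_k(\cdot\mid w_k)\times\mathcal X$. Its projective diameter is at most $\min\{\Delta_{n-k},4\delta\}$.*

**Proof.** The factors $R_j(x_{1:j})/w_j(x_{1:j})$ in the conditional DPF telescope, so
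$$
\mathbb P(x_{1:T},R_{1:k})=\pi(x_{1:T})\frac{R_k(x_{1:k})}{\gamma_k(x_{1:k})}\prod_{j=1}^k\psi_j(R_j\mid w_j).
$$
If some $R_j(x_{1:j})$ vanishes, both sides are zero, because an unbiased rule cannot restore a zero weight. Summing over $x_{1:n-1}$ gives
$$
\mathbb P(x_{n:T},R_{1:k})=\frac{J_k(x_{n:T})}{p_\theta(y_{1:T})}\prod_{j=1}^k\psi_j(R_j\mid w_j).
$$
The backward weights equal $J_{n-1}(x_n,X'_{n+1:T})$, which proves part 1.

The law in part 2 is proportional to $\psi_k(R_k\mid w_k)J_k(x_{n:T})$. By (3), this is within a factor $e^{\pm\delta}$ of a function of $R_k$ times a function of $x_n$. Its diameter is therefore at most $4\delta$.

Also, $J_k(x_{n:T})$ is a non-negative combination of the marginals $\pi(x_{1:k},x_{n:T})$, with coefficients free of $x_n$. Whatever the value of $R_k$, the ratio $J_k(a,x_{n+1:T})/J_k(a',x_{n+1:T})$ thus lies between the minimum and maximum over $x_{1:k}$ of
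$$\frac{\pi(x_{1:k},X_n=a,x_{n+1:T})}{\pi(x_{1:k},X_n=a',x_{n+1:T})}.$$
This gives the bound $\Delta_{n-k}$. ∎

## Appendix C. Proofs

We use the theorem of Birkhoff (1957): for a positive matrix $p$ and positive vectors $\phi,\phi'$,
$$
\operatorname{osc}\log\frac{p\phi}{p\phi'}\le\tanh\frac{\Delta(p)}4\;\operatorname{osc}\log\frac\phi{\phi'} .
$$
The following lemma is a hypercontractive inequality in entropy form. The idea of deriving hypercontractivity from Birkhoff's theorem appears in Gautier et al. (2020).

**Lemma 3.** *Let $p$ be a positive probability on a product of two finite sets, with marginals $p_1,p_2$. Suppose that $\lambda,\lambda'\in(0,1)$ and $(1/\lambda-1)(1/\lambda'-1)>\tanh^2(\Delta(p)/4)$. Then every probability $q$ on the product satisfies*
$$\lambda\,\mathrm{KL}(q_1\|p_1)+\lambda'\,\mathrm{KL}(q_2\|p_2)\le\mathrm{KL}(q\|p).$$

**Proof.** Let $q$ maximize the left side minus the right side. If $q$ has a zero entry, it has one at which at most one marginal vanishes. Mixing $q$ with mass $\varepsilon$ at that entry increases the objective by at least $(1-\max\{\lambda,\lambda'\})\varepsilon\log(1/\varepsilon)-O(\varepsilon)$. This is positive for small $\varepsilon$, so $q$ has no zero entry.

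Put $s=q_1/p_1$ and $t=q_2/p_2$. The Lagrange condition is $q(a,b)\propto p(a,b)s(a)^\lambda t(b)^{\lambda'}$. Summing over $b$ gives $s^{1-\lambda}\propto(p\,t^{\lambda'})/(p\mathbf 1)$. By Birkhoff's theorem,
$$
(1-\lambda)\operatorname{osc}\log s\le\lambda'\tanh(\Delta(p)/4)\operatorname{osc}\log t .
$$
The same holds with $(s,\lambda)$ and $(t,\lambda')$ exchanged. The hypothesis forces both oscillations to vanish. Thus $q=p$, and the maximum is zero. ∎

**Proof of Theorem 1.** For part 1, let $\mathbb Q$ be the joint law of $R_{1:T-1}$ and the *output* path when the reference path has law $\mu$. Under $\mathbb Q$ we denote the output by $X$. Extend $R_k$ outside $1\le k<T$, and $X_n$ outside $1\le n\le T$, by constants.

For integers $k<n$, let $H(k,n)$ be the relative entropy of $\mathbb Q$ with respect to $\mathbb P$, both restricted to $(R_{\le k},X_{\ge n})$. It is finite because $\pi$ and the $J_k$ are positive. Let $H_R$ and $H_X$ be the corresponding relative entropies for $R$ alone and for $X$ alone. Then
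$$
H_X=\mathrm{KL}(\mu P_\theta\|\pi),\qquad H_R\le\mathrm{KL}(\mu\|\pi),
$$
the inequality by data processing. It suffices to show that $H_X\le\kappa_\theta H_R$.

*Step 1: a conserved difference.* For $l\ge1$ define
$$
a_l=\sum_{k\in\mathbb Z}\{H(k,k+l)-H(k-1,k+l)\},\qquad b_l=\sum_{k\in\mathbb Z}\{H(k,k+l)-H(k,k+l+1)\}.
$$
By the chain rule, the terms of $a_l$ are the conditional relative entropies of $R_k$ given $(R_{<k},X_{\ge k+l})$. The terms of $b_l$ are those of $X_{k+l}$ given $(R_{\le k},X_{>k+l})$. All terms are non-negative, and only finitely many are non-zero.

By Lemma 2(1), $b_1=0$. By the chain rule, $a_T=H_R$ and $b_T=H_X$. The difference of the two sums telescopes:
$$
a_l-b_l=\sum_k\{H(k,k+l+1)-H(k-1,k+l)\}=H_R-H_X.\tag{4}
$$
It is independent of $l$, and it is non-negative because $b_1=0$.

*Step 2: from lag $l$ to lag $l+1$.* Put $t_l=\frac14\min\{\Delta_l,4\delta\}$. Let $\lambda,\lambda'\in(0,1)$ satisfy
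$$
(1/\lambda-1)(1/\lambda'-1)>\tanh^2t_l.\tag{5}
$$
For $n=k+l$, Lemma 2(2) allows us to apply Lemma 3 to the laws of $(R_k,X_n)$ given $(R_{<k},X_{>n})$. Averaging under $\mathbb Q$ gives
$$
\begin{aligned}
\lambda\{H(k,n+1)-H(k-1,n+1)\}&+\lambda'\{H(k-1,n)-H(k-1,n+1)\}\\
&\le H(k,n)-H(k-1,n+1).
\end{aligned}
$$
This also holds trivially when $R_k$ or $X_n$ is one of the added constants. Summing over $k\in\mathbb Z$ yields
$$
\lambda a_{l+1}+\lambda'b_{l+1}\le a_{l+1}+b_l.\tag{6}
$$

*Step 3: solving the recursion.* Fix $\varepsilon>0$. Add $\varepsilon+\varepsilon^2$ to every $a_l$ and $\varepsilon^2$ to every $b_l$. This preserves (6), and the common difference in (4) becomes a number $\Gamma\ge\varepsilon$. We may now write
$$
a_l=\Gamma\cosh^2\varphi_l,\qquad b_l=\Gamma\sinh^2\varphi_l,
$$
with $\varphi_l>0$ and $\sinh^2\varphi_1\le\varepsilon$.

We claim that $\varphi_{l+1}-\varphi_l\le t_l$. Suppose instead that $t=\varphi_{l+1}-\varphi_l>t_l$, and choose
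$$
1/\lambda=1+\tanh\varphi_l\tanh t,\qquad1/\lambda'=1+\coth\varphi_l\tanh t .
$$
Then (5) holds. The addition formulas give $\lambda\cosh\varphi_{l+1}=\cosh\varphi_l\cosh t$ and $\lambda'\sinh\varphi_{l+1}=\sinh\varphi_l\cosh t$. Consequently
$$
\begin{aligned}
\lambda a_{l+1}+\lambda'b_{l+1}&=\Gamma\cosh(\varphi_{l+1}-\varphi_l)\cosh(\varphi_{l+1}+\varphi_l)\\
&=\Gamma(\cosh^2\varphi_{l+1}+\sinh^2\varphi_l)=a_{l+1}+b_l .
\end{aligned}
$$
A slightly larger $\lambda$ still satisfies (5) but violates (6). This proves the claim.

It follows that $b_T/a_T\le\tanh^2(\varphi_1+\sum_{l<T}t_l)$. Letting $\varepsilon\to0$ gives $H_X\le\kappa_\theta H_R$, which proves part 1. In particular, $\mu=\pi$ shows that $P_\theta$ leaves $\pi$ invariant.

*Step 4: the parameter update.* We split the divergence into a marginal and a conditional part, much as Andrieu et al. (2018) do for variances. Let $\mathcal H$ be the relative entropy of $X(i-1)$ with respect to $\bar\pi$. The pair $(\theta(i),X(i-1))$ has the same relative entropy with respect to the posterior.

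By the chain rule, $\mathcal H$ is the sum of a marginal term $\mathcal H'\le\eta\mathcal H$ for $\theta(i)$ and a conditional term for the path. The path update leaves the first unchanged and multiplies the second by at most $\kappa$. The new relative entropy is at most
$$\mathcal H'+\kappa(\mathcal H-\mathcal H')\le\{\kappa+(1-\kappa)\eta\}\mathcal H.$$
Discarding $\theta(i)$ cannot increase it, so part 2 follows by induction.

For $\chi^2$, apply part 1 to $\pi+\varepsilon(\mu-\pi)$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. In Step 4, replace the chain rule by the law of total variance for the density. Then $\eta=\sup_g\operatorname{var}(\mathbb E[g(X)\mid\theta])/\operatorname{var}g(X)$ under the posterior, which is the second eigenvalue of the ideal path chain. ∎

We prove Theorem 3 next, since Theorem 2 uses its bound on $\delta$.

**Proof of Theorem 3.** Fix $k$ and $x_{k+1:T}$, and take $\beta,\Xi$ from Lemma 1(2). Up to a factor free of $x_{1:k}$,
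$$
h_k(x_{1:T})=f_\theta(x_{k+1}\mid x_k)\,\hat h(x_{1:k}),\qquad\hat h=\int e^{\beta^\top z-z^\top\Xi z/2}\,\mathcal N(dz;m_k,\Sigma_k).
$$
Jensen's inequality and Lemma 1 give $\hat h\ge e^{-M\bar y^2}$.

Fix $a\in\mathcal X$, and let $\sum_a$ denote summation over paths with $x_k=a$. The rule preserves the mass $\omega=\sum_aw_k=\sum_aR_k$. Consider the entire function
$$
\Phi(t)=\sum\nolimits_a(R_k-w_k)\exp\big(t^\top m_k+\tfrac12t^\top\Sigma_kt\big),\qquad t\in\mathbb C^d .
$$
It is the difference of the moment generating functions of two measures whose moments agree up to degree $r$. Hence $\zeta\mapsto\Phi(\zeta t)$ has a zero of order at least $r+1$ at the origin. The maximum principle, applied to $\Phi(\zeta t)/\zeta^{r+1}$ on $|\zeta|\le e$, gives
$$
|\Phi(t)|\le2\omega\exp\{-r+M(\bar y^2+|t|^2)\}.
$$
For $t=\beta+\mathrm i\xi$ with $\xi$ real, the real part of each exponent in $\Phi$ is at most $\beta^\top m_k+\frac12\beta^\top\Sigma_k\beta$. So we also have $|\Phi(\beta+\mathrm i\xi)|\le2\omega e^{M\bar y^2}$. A weighted geometric mean of the two bounds gives, for a constant $M_1$ and every $s\in(0,1]$,
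$$
|\Phi(\beta+\mathrm i\xi)|\le2\omega\exp\{M_1\bar y^2-sr+sM_1|\xi|^2\}.
$$

Now let $\xi\sim\mathcal N(0,\Xi)$. Since $\mathbb Ee^{\mathrm i\xi^\top z}=e^{-z^\top\Xi z/2}$, Fubini's theorem gives $\sum_a(R_k-w_k)\hat h=\mathbb E\,\Phi(\beta+\mathrm i\xi)$. As $\|\Xi\|\le M$, we can fix a constant $s$ with $sM_1\|\Xi\|\le1/4$. Then $\mathbb Ee^{sM_1|\xi|^2}\le2^{d/2}$, and
$$
\Big|\sum\nolimits_a(R_k-w_k)\hat h\Big|\le\omega\, e^{M\bar y^2-sr}.
$$
Both $\sum_aR_k\hat h$ and $\sum_aw_k\hat h$ are at least $\omega e^{-M\bar y^2}$. Multiply by $f_\theta(x_{k+1}\mid a)$, sum over $a$, and use $|\log(u/v)|\le|u-v|/\min\{u,v\}$. This gives $\delta\le e^{M\bar y^2-sr}$. By the choice of $r$, $N<|\mathcal X|(r+2)^d$, so $\delta\le\exp(M\bar y^2-cN^{1/d})$.

Under the stated condition on $N$ we have $T^2\delta\le\varepsilon$. By (3), $J_{n-1}(x_{n:T})$ is within a factor $e^{\pm(n-1)\delta}$ of $J_0(x_{n:T})=p_\theta(y_{1:T})\pi(x_{n:T})$. This holds for every outcome of the DPF, and hence for every outcome of the conditional DPF.

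The backward probability at time $n$ is therefore within a factor $e^{\pm2(n-1)\delta}$ of $\pi(x_n\mid x_{n+1:T})$. Multiplying over $n$ and averaging over $R$ proves part 1. Part 2 follows from $\widehat p_\theta(y_{1:T})=\sum_{x_T}J_{T-1}(x_T)$.

For part 3 we use Corollary 11 of Andrieu and Vihola (2015). It concerns a pseudo-marginal sampler whose unbiased estimate is at most $\bar w$ times the true value, and whose exact counterpart has a positive spectral gap. It bounds the asymptotic variance by $\bar w\sigma_{\rm MH}^2(g)+(\bar w-1)\operatorname{var}(g\mid y_{1:T})$. Take $\bar w=e^\varepsilon$. ∎

**Proof of Theorem 2.** By (A2) and Lemma 1(3), the values of $\log(\gamma_n/\gamma_{n-1})$ on two paths that agree at times $k+1,\dots,n$ differ by at most $M\rho^{n-k}$. Summing over $n$ has two consequences.

First, there is a constant $M_2$ such that, if $x_{1:k}$ and $\tilde x_{1:k}$ agree in their last $j\ge0$ coordinates, then
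$$
|\log h_k(x_{1:k},x_{k+1:T})-\log h_k(\tilde x_{1:k},x_{k+1:T})|\le M_2\rho^j.\tag{7}
$$

Second, changing one coordinate changes $\log\pi_\theta$ by at most $M$. Hence all single-site conditional probabilities are at least $c$, and $\pi_\theta(x)\ge e^{-MT}$. The same lower bound holds for the mixture $\bar\pi$, so a point mass has relative entropy at most $MT$. Theorem 1 and Pinsker's inequality give the total variation bound. It remains to bound $\kappa$.

*Decay of $\Delta_l$.* We use a standard coupling for chains with decaying memory; compare Bressaud et al. (1999). Fix $n$, $x_{n+1:T}$ and $a\in\mathcal X$. For $k<n$ let
$$\phi_k(x_{1:k})=\pi(X_n=a\mid x_{1:k},x_{n+1:T}).$$
This is an average of single-site conditional probabilities, so $c\le\phi_k\le1$.

The law of $X_{k+1:n}$ given $(x_{1:k},x_{n+1:T})$ is proportional to $h_k$. By (7), two such laws have a ratio within $\exp(\pm2M_2\rho^j)$ when the pasts share their last $j$ coordinates. In that case the values of $\phi_k$ differ by at most $2M_2\rho^j$. Taking $j=0$ shows that any two such laws can be coupled to agree with probability at least $c_2=e^{-2M_2}$.

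Since $\phi_k$ is a conditional expectation of $\phi_{k+j}$, coupling the next $j$ coordinates gives
$$
\operatorname{osc}\phi_k\le(1-c_2)\operatorname{osc}\phi_{k+j}+2M_2\rho^j\qquad(k+j<n).
$$
Start from $k=n-l$ and apply this $j=\lfloor\sqrt{l-1}\rfloor$ times. We obtain $\operatorname{osc}\phi_{n-l}\le(1-c_2)^j+2M_2\rho^j/c_2$. Now $\Delta_l$ is at most twice the largest value of $\operatorname{osc}\log\phi_{n-l}$, and $\phi_{n-l}\ge c$. Therefore
$$
\Delta_l\le Me^{-c\sqrt l}.\tag{8}
$$

*Parts 1 and 3.* By (8), $\sum_l\Delta_l\le M$, which proves part 1. The inequalities $\tanh t\le t$ and $\min\{u,v\}\le\sqrt{uv}$ also give
$$
\kappa_\theta\le\frac\delta4\Big(\sum_l\sqrt{\Delta_l}\Big)^2\le M\delta.\tag{9}
$$
Part 3 follows from (9) and the bound on $\delta$ in Theorem 3.

*Part 2.* Fix $k$ and $x_{k+1:T}$, and suppose that pruning occurs at time $k$. Rescale so that $\sum w_k=1$ and $\min_{x_{1:k}}h_k=1$. The rule preserves total mass, and $\tau\ge N$.

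Partition the paths according to their last $\min\{j,k\}$ coordinates. Each of the at most $|\mathcal X|^j$ classes is an interval in the reversed order. An interval of the real line contains a number of points of $U+\mathbb Z$ that differs from its length by at most one. Pruning thus changes the mass of each class by at most $1/\tau\le1/N$.

By (7), $h_k\le e^{M_2}$, and $h_k$ oscillates by at most $M\rho^j$ on each class. Both sums in (1) are at least one, so
$$\delta\le M(\rho^j+|\mathcal X|^j/N).$$
Take $j=\lfloor\log N/(2\log|\mathcal X|)\rfloor$ and apply (9). ∎

**Proof of Proposition 1.** Here $\gamma_n\propto\exp(\sum_{k=L+2}^nx_{k-1}x_k)$, which does not depend on $x_{1:L}$. No pruning occurs up to time $j$.

We show by induction that, for $j\le n<T$, the vector $R_n$ is constant on $\mathcal X^j\times\{x^*_{j+1:n}\}$ and zero elsewhere. This holds for $n=j$. If it holds at time $n-1$, the normalized weights at time $n$, in lexicographic order, consist of a pair $(\alpha/N,(1-\alpha)/N)$ repeated $N$ times, for some $\alpha\in(0,1)$. Thus $\tau=N$, and $U+\mathbb Z$ selects the same child from every pair. In the conditional DPF that child is $x_n^*$, which completes the induction.

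Backward sampling therefore draws $X'_n$ from $\pi(\cdot\mid x^*_{1:n-1},X'_{n+1:T})$. This is the one-at-a-time Gibbs sweep in the order $T,\dots,1$.

For the lower bound we use the classical copying representation of Gibbs updates for the Ising chain on $\{L+1,\dots,T\}$. We may assume that $L$ is large. Put $s=\frac12\tanh2$. An interior site copies each of its two neighbours with probability $s$. An end site copies its neighbour with probability $\tanh1\in[s,2s]$. A site that does not copy takes a fresh uniform sign.

Start from $X(0)=\mathbf 1$ and let $\mathcal S(i)=\sum_{n>L}X_n(i)$. All coordinate means stay non-negative, and $\mathbb EX_n(i)\ge s\,\mathbb EX_{n-1}(i-1)$ for $n\ge L+2$. Hence
$$\mathbb E\,\mathcal S(i)\ge(L-i)s^i.$$

To bound the variance, trace $X_n(i)$ back through its copies to a fresh sign or the initial state. At least $t$ copies occur with probability at most $(2s)^t$. For $n\ne n'$ take $t=|n-n'|/2$, and replace each of $X_n(i)$ and $X_{n'}(i)$ by zero if its trace has at least $t$ copies. The modified variables depend on updates at disjoint sets of sites, so they are independent. Consequently
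$$|\operatorname{cov}(X_n(i),X_{n'}(i))|\le4(2s)^{|n-n'|/2}.$$
Since $2s<1$, we get $\operatorname{var}\mathcal S(i)\le ML$ for every $i$. Letting $i\to\infty$ gives the same bound under $\pi$, where the mean is zero by symmetry.

If $i\le\log L/(4\log(1/s))$, then $\mathbb E\,\mathcal S(i)\ge L^{3/4}/2$. Chebyshev's inequality, applied under both laws to the event $\{\mathcal S\ge L^{3/4}/4\}$, completes the proof. ∎
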